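\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\tl}{\tilde{\tau}}

\begin{document}
\title{\LARGE \bf Perturbative Time-Transformations for Systems \\ with Periodic Delay via Telescoping Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-varying delay can be made constant by a change of time that solves an Abel equation. Chun, Kisole, Peet, and Seiler gave first- and second-order expansions of a solution when the delay is a small, zero-mean, periodic $C^1$ perturbation of a constant. Their derivation supposes that an expansion exists and then matches coefficients. We give a shorter proof that needs no such supposition. The proposed formula serves as the seed of an exact solution, and a telescoping sum bounds the remainder at each time. The first-order result holds whenever its Fourier series is well defined. The second-order result can fail even when its series are well defined, and we prove it under a necessary and sufficient condition. This condition is automatic if the series define $C^1$ functions or if the delay has a Lipschitz derivative.
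\end{abstract}

\section{Introduction}

A delay that varies in time puts a system beyond the reach of many tools built for constant delays. A classical remedy is to change the time variable so that the delay becomes constant \cite{heard,neuman}. This time-transformation solves an Abel equation. Solutions are obtained by prescribing a seed function on one delay interval and extending it step by step \cite{brunner,nah}, and the admissible seeds are studied in \cite{kisole}. For periodic delays, the Abel equation is a conjugacy equation for a circle map \cite{otto,muller}. Its linearization is a difference equation whose solution by Fourier series involves small denominators \cite{arnold}.

Chun, Kisole, Peet, and Seiler \cite[Theorems 2 and 3]{chun} found explicit first- and second-order expansions in $\epsilon$ for delays $\tau_0+\epsilon\tl(t)$, where $\tl$ is $C^1$, periodic, and of mean zero. Their argument is the only one we know. It postulates a solution that has an expansion, matches powers of $\epsilon$, and solves for each coefficient under a periodicity ansatz. This identifies the coefficients, but it does not show that a solution with the stated remainder exists.

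This paper gives a shorter argument that also settles existence. We take the proposed formula itself as the seed, so the Abel equation holds exactly from the outset. A telescoping sum then gains one power of $\epsilon$ at a time, at the cost of one inequality per power. The formulas and the difference equations they satisfy are due to \cite{chun}, where a seed is also fitted numerically to the second-order formula in an example. Summing one-step errors is a standard device in numerical analysis. Our proofs use only calculus and basic facts on Fourier series.

The statements in \cite{chun} require two qualifications. First, the formulas must be well defined: they must not divide a nonzero number by zero, and their Fourier series must converge to continuous functions. This is taken for granted in \cite{chun} but does not follow from the hypotheses listed there. With this understood, we prove the first-order theorem as stated. Second, the second-order theorem is false for some $C^1$ delays even when its formula is well defined. We prove it in every well-defined case in which it is true. These include all cases where the formula is a $C^1$ function of time, and all cases where $\tl'$ is Lipschitz.

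Sections~\ref{sc:prelim} and \ref{sc:main} contain the entire proof, and the later sections are supplements. Section~\ref{sc:smooth} shows that a $C^1$ formula yields a $C^1$, strictly increasing solution for small $\epsilon$. Section~\ref{sc:ex} treats sinusoidal delays and shows that neither qualification can be removed. Section~\ref{sc:conc} concludes.

\subsection*{Notation}
We write $j$ for the imaginary unit and a prime for the derivative of a scalar function. Fourier series are summed symmetrically over all integers. As in \cite{chun}, $r=O(\epsilon^q)$ means that $|r(\lambda)|\le M(\lambda)\epsilon^q$ for all small $\epsilon>0$, where $M$ is a finite function independent of $\epsilon$.

\section{Problem Formulation and Preliminaries}
\label{sc:prelim}

Let $\tau$ be a positive, bounded $C^1$ function on $\R$ with $\tau'<1$. It is the delay in the system
\begin{align*}
\dot{x}(t)=A_0x(t)+A_1x(t-\tau(t)),\quad t\ge 0.
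\end{align*}
Given $\tau^*>0$, we seek $h:[-\tau^*,\infty)\to\R$ such that
\begin{align}
\label{eq:abel}
&h(\lambda)-\tau(h(\lambda))=h(\lambda-\tau^*),\quad \forall\lambda\ge 0,\\
\label{eq:zero}
&h(0)=0.
\end{align}
If $h$ is also $C^1$ and strictly increasing, the chain rule shows that $\bar{x}=x\circ h$ obeys an equation with constant delay:
\begin{align*}
\dot{\bar{x}}(\lambda)=h'(\lambda)\big(A_0\bar{x}(\lambda)+A_1\bar{x}(\lambda-\tau^*)\big).
\end{align*}

We need two elementary observations. The first is the seed construction of \cite{brunner,nah}. The map $g(t):=t-\tau(t)$ is a $C^1$ diffeomorphism of $\R$, because $g'>0$ and $\tau$ is bounded. Any seed $\phi:[-\tau^*,0]\to\R$ therefore generates a function
\begin{align}
\label{eq:seed}
h(\lambda):=\begin{cases}
\phi(\lambda), & -\tau^*\le\lambda<0,\\
g^{-1}(h(\lambda-\tau^*)), & \lambda\ge 0.
\end{cases}
\end{align}
This function satisfies \eqref{eq:abel}. It satisfies \eqref{eq:zero} if $\phi(-\tau^*)=g(0)$.

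The second observation concerns the difference operator $Dr(\lambda):=r(\lambda)-r(\lambda-\tau^*)$. For $\lambda\ge0$ and $n=\lfloor\lambda/\tau^*\rfloor+1$,
\begin{align}
\label{eq:tele}
r(\lambda)=r(\lambda-n\tau^*)+\sum_{i=0}^{n-1}Dr(\lambda-i\tau^*).
\end{align}
Hence, if $r=O(\epsilon^q)$ on $[-\tau^*,0)$ and $Dr=O(\epsilon^q)$ on $[0,\infty)$, then $r=O(\epsilon^q)$ on all of $[-\tau^*,\infty)$.

\section{Main Result: Expansions for $h$ by Telescoping}
\label{sc:main}

From now on, as in \cite{chun},
\begin{align*}
\tau(t)=\tau_0+\epsilon\tl(t),\qquad \tl(t)=\sum_k a_ke^{jk\omega t},
\end{align*}
where $\tl\in C^1(\R,[-1,1])$ has period $2\pi/\omega$ and $a_0=0$. The amplitude $\epsilon\in(0,\tau_0)$ is small enough that $\tau'<1$. Set $L:=\max|\tl'|$ and $s:=(\tau_0/\tau^*)\lambda$. The expansions are built from
\begin{align*}
u(s):=\sum_k b_ke^{jk\omega s},\quad
v(s):=\frac{m_0}{\tau_0}s+\sum_k c_ke^{jk\omega s}.
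\end{align*}
Here $m_k:=\sum_l jl\omega a_lb_{k-l}$ for all $k$, and
\begin{align*}
b_k:=\frac{a_k}{1-e^{-jk\omega\tau_0}},\quad
c_k:=\frac{m_k}{1-e^{-jk\omega\tau_0}},\quad k\ne0.
\end{align*}
The constant terms $b_0:=-\sum_{k\ne0}b_k$ and $c_0:=-\sum_{k\ne0}c_k$ make $u(0)=v(0)=0$.

We call $u$ or $v$ \emph{well defined} if its coefficients exist, with $0/0$ read as $0$, and its trigonometric series is the Fourier series of a continuous function to which it converges everywhere. Both functions are then real, by conjugate symmetry. The further hypothesis $\omega\tau_0\notin\pi\N$ in \cite{chun} serves only to avoid zero denominators, and we do not need it separately.

Passing from $\lambda$ to $s$ turns the shift $\tau^*$ in \eqref{eq:abel} into $\tau_0$. In all proofs we may therefore take $\tau^*=\tau_0$ and $\lambda=s$. Equation~\eqref{eq:abel} then reads
\begin{align}
\label{eq:Dh}
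Dh=\tau_0+\epsilon\tl(h).
\end{align}
Denote the truncated expansions by
\begin{align*}
p_0:=s,\quad p_1:=s+\epsilon u,\quad p_2:=s+\epsilon u+\epsilon^2v,
\end{align*}
and the remainders by $r_N:=h-p_N$.

\subsection{First-Order Expansion}

The following is Theorem 2 of \cite{chun}.

\begin{theorem}
\label{th:first}
Suppose that $u$ is well defined. For each $\tau^*>0$, equations \eqref{eq:abel}--\eqref{eq:zero} have an exact solution with
\begin{align*}
h(\lambda)=s+\epsilon u(s)+O(\epsilon^2).
\end{align*}
\end{theorem}

\begin{proof}
The operator $D$ multiplies $e^{jk\omega s}$ by $1-e^{-jk\omega\tau_0}$, so $Du=\tl$. In particular $u(-\tau_0)=-\tl(0)$, which says that $p_1(-\tau_0)=g(0)$.

Generate $h$ by \eqref{eq:seed} from the seed $\phi=p_1$, or from any seed with $\phi=p_1+O(\epsilon^2)$ and $\phi(-\tau_0)=g(0)$. Then \eqref{eq:abel}--\eqref{eq:zero} hold, and on $[-\tau_0,0)$ we have $r_0=O(\epsilon)$ and $r_1=O(\epsilon^2)$. For $s\ge0$, \eqref{eq:Dh} gives
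\begin{align*}
|Dr_0|&=\epsilon|\tl(h)|\le\epsilon,\\
|Dr_1|&=\epsilon|\tl(h)-\tl(s)|\le\epsilon L|r_0|.
\end{align*}
By \eqref{eq:tele}, the first line yields $r_0=O(\epsilon)$ everywhere. The second line then yields $r_1=O(\epsilon^2)$.
\end{proof}

This proof uses only pointwise convergence of the series for $u$.

\subsection{Second-Order Expansion}

One more inequality gives Theorem 3 of \cite{chun}, together with its exact range of validity.

\begin{theorem}
\label{th:second}
Suppose that $u$ and $v$ are well defined. For each $\tau^*>0$, equations \eqref{eq:abel}--\eqref{eq:zero} have an exact solution with
\begin{align*}
h(\lambda)=s+\epsilon u(s)+\epsilon^2v(s)+O(\epsilon^3)
\end{align*}
if and only if, for $s\ge0$,
\begin{align}
\label{eq:E}
E(s):=\tl(s+\epsilon u(s))-\tl(s)-\epsilon\tl'(s)u(s)=O(\epsilon^2).
\end{align}
Condition \eqref{eq:E} holds if $\tl'$ is Lipschitz. It also holds, with $\tl$ merely $C^1$, if $u$ and $v$ are $C^1$.
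\end{theorem}

\begin{proof}
The continuous periodic functions $Dv$ and $w:=\tl'u$ both have Fourier coefficients $m_k$, the latter by the convolution formula for a product. Hence $Dv=w$. For any solution $h$ of \eqref{eq:Dh} and any $s\geq 0$, it follows that
\begin{align}
\label{eq:r2}
|Dr_2-\epsilon E|=\epsilon|\tl(h)-\tl(p_1)|\le\epsilon L|r_1|.
\end{align}

Assume \eqref{eq:E}. Since $v(-\tau_0)=-w(0)=0$, we have $p_2(-\tau_0)=g(0)$. Generate $h$ from the seed $\phi=p_2$, or from any seed with $\phi=p_2+O(\epsilon^3)$ and $\phi(-\tau_0)=g(0)$. The previous proof covers this seed and gives $r_1=O(\epsilon^2)$. Thus $Dr_2=O(\epsilon^3)$ by \eqref{eq:r2}, and $r_2=O(\epsilon^3)$ by \eqref{eq:tele}.

Conversely, if a solution has $r_2=O(\epsilon^3)$, then $r_1=O(\epsilon^2)$ and $Dr_2=O(\epsilon^3)$. So \eqref{eq:r2} forces \eqref{eq:E}.

For the two sufficient conditions, put $y:=s+\eta u(s)$ and write
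\begin{align*}
E(s)=\int_0^\epsilon\big(\tl'(y)-\tl'(s)\big)u(s)\,d\eta.
\end{align*}
Since $|y-s|\le\epsilon\max|u|$, the integrand is $O(\epsilon)$ if $\tl'$ is Lipschitz. The integrand also equals
\begin{align*}
w(y)-w(s)-\tl'(y)\big(u(y)-u(s)\big).
\end{align*}
If $u$ and $v$ are $C^1$, then $u$ and $w=Dv$ are periodic and $C^1$, hence Lipschitz. The integrand is again $O(\epsilon)$.
\end{proof}

Differentiability of $\tl$ always gives $E(s)=o(\epsilon)$. Thus, when \eqref{eq:E} fails, the same proof gives the second-order formula with remainder $o(\epsilon^2)$ at each $\lambda$.

\section{Smoothness and Monotonicity}
\label{sc:smooth}

The theorems in \cite{chun} ask only for \eqref{eq:abel}--\eqref{eq:zero} and the expansion. To transform the system, one also wants $h$ to be $C^1$ and invertible. A cubic correction of the seed achieves this.

\begin{theorem}
\label{th:smooth}
Let $N\in\{1,2\}$. Suppose that $u$ is well defined and $C^1$, and that the same holds for $v$ if $N=2$. For small $\epsilon$, equations \eqref{eq:abel}--\eqref{eq:zero} have a $C^1$ solution with $h'>0$ and $h(\lambda)=p_N(s)+O(\epsilon^{N+1})$. It maps $[-\tau^*,\infty)$ onto $[-\tau(0),\infty)$.
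\end{theorem}

\begin{proof}
The slopes of $p_N$ at the ends of the seed interval have the mismatch
\begin{align*}
\rho_N&:=g'(0)p_N'(0)-p_N'(-\tau_0)\\
&\phantom{:}=(Dp_N)'(0)-\epsilon\tl'(0)p_N'(0).
\end{align*}
We know that $Du=\tl$ and $Dv=w$. Also $w'(0)=\lim_{s\to0}\tl'(s)u(s)/s=\tl'(0)u'(0)$. Therefore
\begin{align}
\label{eq:rho}
\rho_1=-\epsilon^2\tl'(0)u'(0),\qquad \rho_2=-\epsilon^3\tl'(0)v'(0).
\end{align}
Generate $h$ from the seed
\begin{align*}
\phi(s):=p_N(s)+\rho_N\,s^2(s+\tau_0)/\tau_0^2.
\end{align*}
The added term is $O(\epsilon^{N+1})$ and vanishes at $-\tau_0$ and $0$. The proofs above thus give \eqref{eq:abel}--\eqref{eq:zero} and the expansion.

For small $\epsilon$ we have $\phi'>0$, because $\phi'\to1$ uniformly on $[-\tau_0,0]$. Moreover, $\phi(0)=0=h(0)$, and
\begin{align*}
\phi'(-\tau_0)=p_N'(-\tau_0)+\rho_N=g'(0)\phi'(0).
\end{align*}
The one-sided derivatives of $h$ at $0$, namely $\phi'(0)$ and $\phi'(-\tau_0)/g'(0)$, therefore agree. So $h$ is $C^1$ with $h'>0$ on $[-\tau_0,\tau_0]$. Recursion \eqref{eq:seed} carries this property to the overlapping intervals $[0,2\tau_0]$, $[\tau_0,3\tau_0]$, and so on. Finally, $h(-\tau_0)=-\tau(0)$, and $h$ is unbounded since $Dh\ge\tau_0-\epsilon>0$.
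\end{proof}

\section{Illustrative Examples}
\label{sc:ex}

\subsection{Example With a Sinusoidal Delay}

Let $\tl(t)=\sin(\omega t)$, $\omega\tau_0\notin\pi\N$, and $\tau^*=\tau_0$, as in \cite[Section V-A]{chun}. Only the modes $|k|\le2$ occur, and the denominators for $|k|=1,2$ are nonzero. Thus $u$ and $v$ are well defined and smooth, and all three theorems apply. With $\theta:=\omega\tau_0/2$,
\begin{align*}
u(s)=\frac{\cos\theta-\cos(\omega s+\theta)}{2\sin\theta}.
\end{align*}
The error plotted in \cite[Fig.~3]{chun} is our $|\rho_N|$. By \eqref{eq:rho}, it equals $\omega^2\epsilon^2/2$ at first order and $\omega|v'(0)|\epsilon^3$ at second order. The quadratic and cubic rates reported there are therefore exact.

\subsection{Examples Showing That the Qualifications Are Needed}

The hypothesis $\omega\tau_0\notin\pi\N$ does not make the formulas well defined. For $\omega\tau_0=2\pi/3$ and $\tl(t)=\frac12(\cos\omega t+\cos3\omega t)$, the quotient defining $b_3$ has numerator $1/4$ and denominator $0$.

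Next, condition \eqref{eq:E} can fail even when both series converge absolutely. Take $\omega=2\pi$, $\tau_0=\sqrt2$, and
\begin{align*}
\tl(t)=\frac12\sum_{k\ge1}\frac{\cos(2\pi k(t-\tau_0))}{k^3}.
\end{align*}
For small $\epsilon$, this delay meets every hypothesis of \cite[Theorem 3]{chun}.

To check convergence, let $k\ne0$ and let $d_k$ be the distance from $k\sqrt2$ to the nearest integer $m$. From $|2k^2-m^2|\ge1$ we get $d_k\ge1/(4|k|)$. Also $|1-e^{-jk\omega\tau_0}|=2\sin(\pi d_k)\ge4d_k$. Hence $|b_k|\le Ck^{-2}$, where $C$ denotes a constant that may change from one use to the next. In each term of $m_k$, one of $|l|$ and $|k-l|$ is at least $|k|/2$, so $|m_k|\le Ck^{-2}$ too. The points $k\sqrt2$ with $0\le k\le n$ are at least $1/(4n)$ apart modulo $1$. This gives $\sum_{k=1}^n1/d_k\le8n(1+\log n)$, and so
\begin{align*}
\sum_{n/2<|k|\le n}|c_k|\le\frac{C(1+\log n)}{n}.
\end{align*}
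Summing over $n=1,2,4,\ldots$ shows that $\sum_k|c_k|<\infty$. Thus $u$ and $v$ are well defined.

Now $\kappa:=u(\tau_0)=\tl(\tau_0)>0$ and $\tl'(\tau_0)=0$. Consequently
\begin{align*}
\frac{|E(\tau_0)|}{\epsilon^2}=\sum_{k\ge1}\frac{\sin^2(\pi k\kappa\epsilon)}{k^3\epsilon^2}.
\end{align*}
As $\epsilon\to0$, the $k$th term tends to $\pi^2\kappa^2/k$, so the sum tends to infinity by Fatou's lemma. By Theorem~\ref{th:second}, no solution of \eqref{eq:abel}--\eqref{eq:zero} has the second-order expansion with remainder $O(\epsilon^3)$.

\section{Conclusion and Future Work}
\label{sc:conc}

We proved the expansions of \cite{chun} by using each formula as a seed and telescoping the remainder. The first-order expansion holds whenever its formula is well defined. A well-defined second-order formula has remainder $O(\epsilon^3)$ exactly when \eqref{eq:E} holds, which is the case whenever $u$ and $v$ are $C^1$. As in \cite{chun}, the remainder bounds depend on $\lambda$. The stability test in that paper assumes bounds on $h'$ over the whole half-line. We have not proved such bounds, and deciding when they hold is a natural next step.

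\begin{thebibliography}{9}

\bibitem{heard}
M.~L. Heard, ``A change of variables for functional differential equations,'' \emph{J. Differential Equations}, vol.~18, no.~1, pp.~1--10, 1975.

\bibitem{neuman}
F.~Neuman, ``Transformation and canonical forms of functional-differential equations,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~115, no.~3--4, pp.~349--357, 1990.

\bibitem{brunner}
H.~Brunner and S.~Maset, ``Time transformations for delay differential equations,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~25, no.~3, pp.~751--775, 2009.

\bibitem{nah}
K.~Nah and J.~Wu, ``Normalization of a periodic delay in a delay differential equation,'' in \emph{Trends in Biomathematics: Modeling Cells, Flows, Epidemics, and the Environment}, 2020, pp.~143--152.

\bibitem{kisole}
S.~Kisole, J.~Chun, P.~Seiler, and M.~M. Peet, ``Parameterization of seed functions for equivalent representations of time-varying delay systems,'' arXiv:2603.15948, 2026.

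\bibitem{otto}
A.~Otto, D.~M\"uller, and G.~Radons, ``Universal dichotomy for dynamical systems with variable delay,'' \emph{Phys. Rev. Lett.}, vol.~118, 044104, 2017.

\bibitem{muller}
D.~M\"uller, A.~Otto, and G.~Radons, ``From dynamical systems with time-varying delay to circle maps and Koopmanism,'' arXiv:1701.05136, 2017.

\bibitem{arnold}
V.~I. Arnol'd, ``Small denominators. I. Mapping the circle onto itself,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol.~25, no.~1, pp.~21--86, 1961.

\bibitem{chun}
J.~Chun, S.~Kisole, M.~M. Peet, and P.~Seiler, ``Time-transformation-based analysis of systems with periodic delay via perturbative expansion,'' arXiv:2603.15961, 2026.

\end{thebibliography}

\end{document}
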